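# LIMITS OF EARLY STOPPING IN BALANCED LINEAR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fukumizu found that batch learning of a three-layer linear network with surplus hidden units passes through networks that generalize better than the maximum likelihood estimator. This paper determines how much better they can be, for any number $D\ge2$ of weight layers. We consider gradient flow with white inputs and Gaussian noise. It starts from a fixed balanced initial value of full rank, from which noise-free learning finds the true function, and the number $N$ of data tends to infinity.

Suppose there are $L$ inputs, $M$ outputs, $r$ necessary units and $k$ surplus units. At the best stopping time, the surplus units cost $\{k^2+k(L+M-2r)/D\}\sigma^2/N$ up to absolute constant factors, compared with order $k(L+M-2r)\sigma^2/N$ for maximum likelihood. If $L=M$ and $k/(L-r)\to0$, the ratio of the two costs tends to an explicit constant $\kappa_D$, with $\kappa_2\approx0.354$ and $D\kappa_D\to0.854\ldots$. The lower bounds hold for every stopping rule. They rest on a monotonicity property that is valid at every depth.

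**KEYWORDS:** Linear neural network, Overtraining, Early stopping, Depth, Lower bound

## 1. INTRODUCTION – HOW MUCH CAN EARLY STOPPING SAVE? –

A network is overrealizable when it has more hidden units than the true function needs. The maximum likelihood estimator (MLE) spends these units on the strongest components of the noise ([2]). Fukumizu ([1]) solved the learning equation of a three-layer linear network from a balanced initial value. He showed that the surplus part is shrunk in the middle of learning, and suggested that a good stopping criterion makes surplus units much less harmful. This contrasts with regular models, where Amari et al. ([3]) show that the gain from stopping is small. The analysis in [1] gives the sign of the gain but not its size. Can early stopping remove the cost of the surplus units?

Later work leaves this question open. For symmetric two-factor models, Zhuo et al. ([4]) bound the error from above by a quantity of the order of the MLE error. Xiong et al. ([5]) give lower bounds on the speed of convergence without noise. If the initial weights are tuned to be very small, the surplus units can be kept inactive until the stopping time ([6], [7]), but that regime differs from the fixed initial value of [1]. High-dimensional learning curves of two-factor models are computed in [8], [9] and [10].

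We answer the question in the regime of [1] by matching lower and upper bounds for every size and depth. In the three-layer network, a constant fraction of the cost survives every stopping rule. For large square networks with few surplus units, this fraction is about 35%. More layers reduce it in proportion to $1/D$, down to a floor set by the number of surplus units.

A lower bound must control the whole learning curve, and the Riccati solution of [1] is not available for $D>2$. We replace it by an inequality (Lemma 2) that bounds the size of the network at all later times by its alignment with the noise at one time. The inequality is derived from the singular value and singular vector equations of Arora et al. ([12]), and is related in spirit to the sorting flows of Brockett ([14]).

## 2. STATISTICAL SETTING

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The data are $N$ independent samples of
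$$y=W_*x+v,\qquad x\in\mathbb R^L,\quad y\in\mathbb R^M,$$
where $v\sim N(0,\sigma^2I_M)$ is independent of $x$. We assume

**(a)** $\mathbb E[xx^T]=I_L$ and $\mathbb E|x|^4<\infty$.

The empirical error and the generalization error of a linear map $W$ are
$$\mathrm E_{emp}=\frac1{2N}\sum_\nu|y^{(\nu)}-Wx^{(\nu)}|^2,\qquad \mathrm E_{gen}=|W-W_*|^2 .$$

The matrix $\Sigma=N^{-1}\sum_\nu x^{(\nu)}x^{(\nu)T}$ is invertible with probability tending to one. If $F$ denotes the unrestricted least squares estimator, then $\mathrm E_{emp}=\frac12|(F-W)\Sigma^{1/2}|^2+\text{const}$.

Put $\varepsilon=\sigma/\sqrt N$. By the central limit theorem, $(F-W_*)/\varepsilon$ and $(\Sigma-I)/\varepsilon$ converge jointly in law. The first limit is a standard Gaussian matrix, that is, one with independent $N(0,1)$ entries.

## 3. DEEP LINEAR NEURAL NETWORKS

The model is $W=W_D\cdots W_1$, with $H$ units in each hidden layer. The three-layer network of [1] has $D=2$. Batch learning is the flow $\dot W_j=-\partial\mathrm E_{emp}/\partial W_j$. With $r=\operatorname{rank}W_*$, we assume

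**(b)** $r<H\le\min(L,M)$.

**(c)** $W_jW_j^T=W_{j+1}^TW_{j+1}$ for $1\le j<D$ at $t=0$, and $W(0)$ has rank $H$.

**(d)** The initial value depends neither on $N$ nor on the data.

**(e)** Noise-free learning ($F=W_*$, $\Sigma=I$) from this initial value converges to $W_*$.

We use the notation
$$k=H-r,\quad l=L-r,\quad m=M-r,\quad n=l+m,\quad \gamma=2-2/D\in[1,2).$$

Under (c), the product obeys the closed equation ([11])
$$\dot W=\mathcal M_W\big((F-W)\Sigma\big),\qquad \mathcal M_W(\Delta)=\sum_{j=0}^{D-1}(WW^T)^{j/D}\,\Delta\,(W^TW)^{(D-1-j)/D}.\tag{1}$$
Let $s_i$ be the singular values of $W$, padded with zeros. In the singular bases of $W$, the operator $\mathcal M_W$ multiplies the $(i,j)$ entry by a number $\mu_{ij}=\mu_{ji}$ satisfying
$$\max\{\,\max(s_i,s_j)^\gamma,\ D\min(s_i,s_j)^\gamma\}\le\mu_{ij}\le D\max(s_i,s_j)^\gamma.\tag{2}$$
Since $\mu_{ij}=O(s_i+s_j)$, eq.(1) can be written as $\dot W=AW+WB$ with locally bounded $A,B$. Every solution therefore has constant rank (see also [13]). The vector field is analytic on the manifold of matrices of a given rank, so solutions are analytic in $t$.

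We comment on (e). Limit points of the noise-free flow are equilibria, and by eq.(2) these are partial sums of a singular value decomposition of $W_*$. Hence (e) is automatic for $r=0$. It also holds if $|W(0)-W_*|$ is less than the smallest nonzero singular value of $W_*$.

The MLE does not depend on $D$. Its error is asymptotically $\frac{\sigma^2}N\{r(L+M-r)+G_{ML}\}$, where $G_{ML}$ is the expected sum of the $k$ largest squared singular values of an $m\times l$ standard Gaussian matrix $Z$ ([2]). We will use the standard bound ([16])
$$\Pr(\|Z\|>\sqrt l+\sqrt m+x)\le e^{-x^2/2}.\tag{3}$$
Since $k\max(l,m)\le G_{ML}\le k\,\mathbb E\|Z\|^2$, the order of $G_{ML}$ is $kn$.

## 4. SIZE OF OVERTRAINING

**Theorem 1.** *Under (a)–(e), as $N\to\infty$,*
$$\mathbb E\Big[\inf_{t\ge0}\mathrm E_{gen}(t)\Big]=\frac{\sigma^2}{N}\{r(L+M-r)+G+o(1)\},$$
*where $G$ depends only on $k,l,m,D$. There are absolute constants $c,C>0$ such that*
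$$c\,\Big(k^2+\frac{kn}D\Big)\le G\le C\,\Big(k^2+\frac{kn}D\Big).$$

The infimum is inside the expectation, so the lower bound covers even a stopping rule that knows $W_*$. The surviving fraction $G/G_{ML}$ has the order $k/n+1/D$. In particular, it is bounded below by an absolute constant when $D=2$.

To state the sharp constant, define
$$\varphi(\tau)=\frac1\pi\int_0^2\cosh(2\tau x)\sqrt{4-x^2}\,dx=\sum_{j\ge0}\frac{(2\tau)^{2j}}{j!\,(j+1)!},\qquad \psi_D(\tau)=\frac{\varphi(\tau)^{D/2}}{D\int_0^\tau\varphi^{D/2}} .$$

**Theorem 2.** *Let $G$ be the coefficient in Theorem 1, with $L=M$ and $D$ fixed. As $k/l\to0$,*
$$\frac{G_{ML}}{kl}\to4,\qquad \frac G{G_{ML}}\to\kappa_D:=\frac14\min_{\tau>0}\psi_D(\tau)^2\in(0,1).$$
*Moreover, $D\kappa_D\to\big(2\max_{w>0}e^{-w^2}\int_0^we^{u^2}du\big)^{-2}$ as $D\to\infty$.*

Numerically, $\kappa_2\approx0.354$, $\kappa_4\approx0.195$, and the last limit is about $0.854$. The proofs also show that a deterministic stopping time proportional to $N^{1-1/D}$ attains the upper bounds of both theorems, in the sense of the mean of the limit law.

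## 5. DYNAMICS OF LEARNING OF THE SURPLUS UNITS

We will see that, on the scale of the noise, the surplus part is an $m\times l$ matrix $X$ of rank $k$ that starts from infinity and obeys
$$\dot X=\mathcal M_X(Z-X).\tag{4}$$
We first study this equation, then derive it from eq.(1), and finally estimate $\inf_t|X(t)|^2$.

### 5.1. Solution starting from infinity

Put $\omega(t)=(\gamma Dt)^{-1/\gamma}$. Then
$$\dot\omega=-D\omega^{1+\gamma},\qquad \int_0^tD\omega^{\gamma-1}=\frac1{\omega(t)}.\tag{5}$$

Write $X=UPV^T$, where $U$ and $V$ have $k$ orthonormal columns, $P$ is symmetric positive definite, and $V^T\dot V=0$. With $\Gamma=U^TZV$, eq.(4) is equivalent to
$$\begin{aligned}\dot U&=(I-UU^T)ZVP^{\gamma-1}+U\Omega,\qquad \dot V=(I-VV^T)Z^TUP^{\gamma-1},\\ \dot P&=-DP^{1+\gamma}+\mathcal M_P(\Gamma)-\Omega P,\end{aligned}\tag{6}$$
where the skew-symmetric matrix $\Omega$ solves $\Omega P+P\Omega=\mathcal M_P(\Gamma-\Gamma^T)$.

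**Lemma 1.** *Let $U_0,V_0$ have $k$ orthonormal columns. Eq.(4) has exactly one solution of rank $k$ on $(0,\infty)$ with $X(t)/\omega(t)\to U_0V_0^T$ as $t\to0$. It depends continuously on $Z$.*

*Proof.* Put $Y=(P/\omega)^{-\gamma}$ and $\xi=(U,V,Y)$. The right sides for $U$ and $V$ in eq.(6) are homogeneous of degree $\gamma-1$ in $P$. The expression $\frac d{dt}P^{-\gamma}-\gamma DI$ is homogeneous of degree $-1$ in $P$. After a constant rotation of the frames, the problem therefore takes the form
$$(U,V)(t)=(U_0,V_0)+\int_0^tu^{1/\gamma-1}f_1(\xi(u))\,du,\qquad Y(t)=I+\frac1t\int_0^tu^{1/\gamma}f_2(\xi(u))\,du.\tag{7}$$

The maps $f_1,f_2$ are defined for all $U,V$ and all $Y>0$. They are built from products, from matrix powers and their differentials, which are Cauchy integrals, and from
$$\Omega=\int_0^\infty e^{-uP}\mathcal M_P(\Gamma-\Gamma^T)e^{-uP}du.$$
They are therefore Lipschitz in operator norm. The constant depends only on $D$ and on bounds for $\|Z\|,\|U\|,\|V\|,\|Y^{\pm1}\|$, and not on the dimensions.

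Both kernels in eq.(7) are at most $u^{1/\gamma-1}$, which is integrable. Picard iteration gives local existence, uniqueness and continuous dependence. The matrices $U^TU-I$ and $V^TV-I$ satisfy linear homogeneous equations with integrable coefficients, so they stay zero. The solution extends to all $t$ because $|Z-X|$ is nonincreasing and the rank is constant. ∎

For a standard Gaussian $Z$, rotation invariance shows that the law of the process $|X(t)|$ does not depend on $U_0,V_0$.

### 5.2. Monotonicity of the alignment

Take any solution of eq.(4). An analytic matrix path has an analytic singular value decomposition on each compact interval ([15]). Since the rank is constant, we may write $X=\sum_is_iu_iv_i^T$ with analytic, unordered $s_i>0$. Use these vectors as the columns of $U,V$, and put
$$z_i=\Gamma_{ii}=u_i^TZv_i,\qquad g_i=|(I-UU^T)Zv_i|^2+|(I-VV^T)Z^Tu_i|^2 .$$
The diagonal entries of eq.(4) give
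$$\dot s_i=Ds_i^\gamma(z_i-s_i).\tag{8}$$

Let $a_{ij}=u_i^T\dot u_j$ and $b_{ij}=v_i^T\dot v_j$, both skew-symmetric. The off-diagonal entries give $a_{ij}s_j-s_ib_{ij}=\mu_{ij}\Gamma_{ij}$. Adding and subtracting the equations for $(i,j)$ and $(j,i)$, we obtain
$$(a_{ij}+b_{ij})(s_j-s_i)=\mu_{ij}(\Gamma_{ij}+\Gamma_{ji}),\qquad (a_{ij}-b_{ij})(s_i+s_j)=\mu_{ij}(\Gamma_{ij}-\Gamma_{ji}).$$
We also have $\dot z_i=s_i^{\gamma-1}g_i+\sum_j(a_{ji}\Gamma_{ji}+b_{ji}\Gamma_{ij})$. For any weights $h_i$, collecting the terms of each pair gives
$$\sum_ih_i\dot z_i=\sum_ih_is_i^{\gamma-1}g_i+\sum_{i<j}\left\{\frac{\mu_{ij}(h_i+h_j)(\Gamma_{ij}-\Gamma_{ji})^2}{2(s_i+s_j)}+\frac{(a_{ij}+b_{ij})^2(h_j-h_i)(s_j-s_i)}{2\mu_{ij}}\right\}.\tag{9}$$
Every term is nonnegative if $h_i=h(s_i)$ for a nonnegative nondecreasing function $h$. Letting $h$ depend on the remaining time yields the following bound.

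**Lemma 2.** *For every solution of eq.(4), every $p\ge1$ and all $t_0\le t_1$,*
$$\sum_is_i(t_1)^p\ \ge\ \sum_i\big\{s_i^p-p\,s_i^{p-1}(s_i-z_i)_+\big\}\Big|_{t=t_0}.$$
*In particular, $\sum_is_i(t_1)\ge\sum_i\min\{s_i(t_0),z_i(t_0)\}$.*

*Proof.* For $t\le t_1$, define
$$h(s,t)=p\,s^{p-1}\big(1-e^{-Ds^\gamma(t_1-t)}\big),\qquad J(t)=\sum_i\{s_i^p+h(s_i,t)(z_i-s_i)\}.$$
The function $h$ is nonnegative and nondecreasing in $s$, and $\partial_th=-Ds^\gamma(ps^{p-1}-h)$. By eq.(8), the terms $(ps_i^{p-1}-h)\dot s_i$ and $(z_i-s_i)\partial_th$ cancel in $\dot J$. Eq.(9) then gives
$$\dot J=\sum_i\partial_sh(s_i,t)\,Ds_i^\gamma(z_i-s_i)^2+\sum_ih(s_i,t)\,\dot z_i\ \ge0 .$$
The claim follows from $h(s,t_1)=0$ and $0\le h\le ps^{p-1}$. ∎

### 5.3. Limit of the generalization error

**Proposition.** *Assume (a)–(e). Let $X$ be the solution in Lemma 1 for a standard Gaussian $Z$. Let $\chi^2$ be an independent chi-square variable with $r(L+M-r)$ degrees of freedom. Then, in law,*
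$$\varepsilon^{-2}\mathrm E_{gen}(t\varepsilon^{-\gamma})\to\chi^2+|X(t)|^2\quad(t>0),\qquad \varepsilon^{-2}\inf_t\mathrm E_{gen}(t)\to\chi^2+\inf_t|X(t)|^2 .$$
*In the second limit the expectations also converge.*

*Proof.* By Skorokhod's representation, it suffices for the limits in law to treat a deterministic sequence with $(F-W_*)/\varepsilon\to Z_0$ and $\Sigma=I+O(\varepsilon)$. In this proof, constants are independent of $\varepsilon$ and $t$, and $\varepsilon=0$ refers to the noise-free flow.

Fix a small $\delta>0$. By (e), continuous dependence and the decrease of $\mathrm E_{emp}$, there is a fixed time after which $|W-W_*|\le\delta$ for all small $\varepsilon$. Up to that time, the $H$-th singular value of $W$ is bounded away from zero, and hence so is $\mathrm E_{gen}$. We move the time origin to that time.

*Step 1: the necessary units.* Write $W=W'+W''$ and $F=F'+F''$, where a prime denotes the best approximation of rank $r$. Let $\Pi$ be the orthogonal projection onto the tangent space of the rank $r$ manifold at $W'$. If $r=0$, then $W'=F'=0$ and $\Pi=0$. Put
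$$\Delta=(F-W)\Sigma,\quad d=|F'-W'|,\quad s=\|W''\|,\quad \eta=d+\varepsilon(\varepsilon+s).$$

We have $\Pi W''=0$, $\Pi F''=O(\varepsilon d)$ and $\Pi(F'-W')=F'-W'+O(d^2)$. Hence, for $\varepsilon\le\delta$,
$$\Pi\Delta=F'-W'+O\big(\delta d+\varepsilon(\varepsilon+s)\big),\qquad (I-\Pi)\Delta=F''-W''+O(\eta).\tag{10}$$

The operator $\mathcal M_W$ preserves the tangent and normal spaces. By eq.(2), it is uniformly positive on the tangent space. The differential of the smooth map $W\mapsto W'$ kills normal vectors, and differs from the identity by $O(\delta)$ on tangent vectors. Thus $\dot W'=\mathcal M_W(\Pi\Delta)+O(\delta|\Pi\Delta|)$. For small $\delta$, this gives
$$|\dot W'|\le C\eta,\qquad \dot d\le-cd+C\varepsilon(\varepsilon+s).\tag{11}$$
In particular, $\eta\le C(e^{-ct}+\varepsilon)$.

*Step 2: the surplus units.* Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $\ker W'^T$ and $\ker W'$. Transport orthonormal bases $Q_1,Q_2$ of these spaces by $\dot Q_j=\dot\Pi_jQ_j$, with initial bases that converge as $\varepsilon\to0$. Then $|\dot Q_j|\le C\eta$.

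Since $\Pi_j\dot\Pi_j\Pi_j=0$ and $Q_1^T\dot W'Q_2=0$, the rank $k$ matrix $\hat W=Q_1^TW''Q_2$ satisfies
$$\dot{\hat W}=\mathcal M_{\hat W}(Q_1^T\Delta Q_2)=\mathcal M_{\hat W}(\hat F-\hat W),\qquad \hat F=Q_1^TF''Q_2+O(\eta)=O(\varepsilon+e^{-ct}).$$
Eqs.(6) and (8) therefore apply with $\hat F(t)$ in place of $Z$.

For large $K$, the function $K\{\varepsilon+(1+t)^{-1/\gamma}\}$ is a supersolution of eq.(8). Together with eq.(11), this shows
$$s\le C\{\varepsilon+(1+t)^{-1/\gamma}\},\qquad \eta\le C\{e^{-ct}+\varepsilon^2+\varepsilon(1+t)^{-1/\gamma}\}.\tag{12}$$

For a singular value $s_i$ of $\hat W$, put $w=s_i^{-\gamma}$. Then $\dot w=\gamma D+O\big((\varepsilon+e^{-ct})w^{1/\gamma}\big)$. While $w\le\varepsilon^{-\gamma}$, we have $\dot w\le C+Ce^{-ct}w$, and hence $w\le C(1+t)$. Substituting this back gives
$$s_i^{-\gamma}=\gamma Dt+O(1+\varepsilon t^{1+1/\gamma})\qquad(0\le t\le c\,\varepsilon^{-\gamma}).\tag{13}$$

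*Step 3: the rescaled limit.* By eqs.(2) and (6), the polar factor $UV^T$ of $\hat W$ has speed at most $Cs^{\gamma-1}(\varepsilon+e^{-ct})$. For $\varepsilon=0$, it follows that $Q_j$ and $UV^T$ converge as $t\to\infty$. Their limits $Q_j^*$ and $U_0V_0^T$ do not depend on the data.

Now fix $t',t>0$. By eq.(12) and $\gamma<2$, on the interval $[t',t\varepsilon^{-\gamma}]$ the bases $Q_j$ move by at most $Ce^{-ct'}+o(1)$. On the same interval, the polar factor moves by at most $C(e^{-ct'}+t+t^{1/\gamma})$. On $[0,t']$, both converge to their noise-free values. We let $\varepsilon\to0$ and then $t'\to\infty$.

Define
$$X_\varepsilon(t)=\varepsilon^{-1}\hat W(t\varepsilon^{-\gamma}),\qquad Z_\varepsilon(t)=\varepsilon^{-1}\hat F(t\varepsilon^{-\gamma}).$$
They satisfy $\dot X_\varepsilon=\mathcal M_{X_\varepsilon}(Z_\varepsilon-X_\varepsilon)$ and are uniformly bounded on each $[t_0,\infty)$ with $t_0>0$. Moreover, $Z_\varepsilon\to Z:=Q_1^{*T}Z_0Q_2^*$ locally uniformly on $(0,\infty)$.

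By the Arzelà–Ascoli theorem, $X_\varepsilon$ has subsequential limits, and these solve eq.(4). By eq.(13) and the bound on the polar factor, each limit has rank $k$ and satisfies $X(t)/\omega(t)\to U_0V_0^T$ as $t\to0$. Lemma 1 shows that $X_\varepsilon\to X$ locally uniformly.

Let $\Pi_*$ be the tangent projection at $W_*$, so that $(F'-W_*)/\varepsilon\to\Pi_*Z_0$. For rescaled times $t\ge t_0$ we have $\eta=o(\varepsilon)$. Hence, uniformly in those times,
$$\varepsilon^{-2}\mathrm E_{gen}=|\Pi_*Z_0|^2+|X_\varepsilon|^2+o(1),\qquad \varepsilon^{-2}|(F-W)\Sigma^{1/2}|^2=|Z|^2-q_\varepsilon+o(1),\tag{14}$$
where $q_\varepsilon=2\langle X_\varepsilon,Z_\varepsilon\rangle-|X_\varepsilon|^2$. When $Z_0$ is standard Gaussian, $Z$ is standard Gaussian and independent of $\Pi_*Z_0$. This proves the first limit.

*Step 4: all stopping times.* It remains to show that rescaled times $t_\varepsilon\to0$ or $t_\varepsilon\to\infty$ give nothing better. If $t_\varepsilon\to0$, then $\mathrm E_{gen}\ge s^2$ and eq.(13) give $\varepsilon^{-2}\mathrm E_{gen}\to\infty$.

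Suppose $t_\varepsilon\to\infty$. By eq.(12), the bases $Q_j$ move by $o(1)$ on bounded rescaled intervals around $t_\varepsilon$. Along a subsequence, $Z_\varepsilon(t_\varepsilon+\cdot)$ therefore tends to a constant $\tilde Z$. Likewise $X_\varepsilon(t_\varepsilon+\cdot)$ tends to a bounded solution $\tilde X$ of eq.(4) with target $\tilde Z$, defined on all of $\mathbb R$.

Put $q=2\langle X,Z\rangle-|X|^2$, and define $\tilde q$ in the same way. Since $\mathrm E_{emp}$ is nonincreasing, eq.(14) gives $\inf\tilde q\ge\sup q$. Along any solution of eq.(4),
$$\dot q\ge2D\sum_is_i^\gamma(z_i-s_i)^2,\qquad q-|X|^2=2\sum_is_i(z_i-s_i).$$
By boundedness and $\gamma<2$, the sum $\sum_is_i|z_i-s_i|$ tends to zero along some times $t\to+\infty$ for $X$, and along some times $t\to-\infty$ for $\tilde X$. The first sequence gives $\sup q\ge\inf|X|^2$. Applying Lemma 2 with $p=2$ along the second gives
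$$|\tilde X(0)|^2\ge\inf\tilde q\ge\sup q\ge\inf_t|X(t)|^2 .$$
This proves the second limit.

*Step 5: expectations.* The estimates (12) remain valid with $|F-W_*|+\|\Sigma-I\|$ in place of $\varepsilon$ whenever this number is small. Otherwise we use $\inf\mathrm E_{gen}\le\mathrm E_{gen}(0)$. In all cases,
$$\inf_t\mathrm E_{gen}\le C\Big(\big|N^{-1}\textstyle\sum_\nu v^{(\nu)}x^{(\nu)T}\big|^2+|\Sigma-I|^2\Big).$$
By (a), $N$ times the right side is uniformly integrable. ∎

We conclude that the expansion in Theorem 1 holds with
$$G=\mathbb E\inf_{t>0}|X(t)|^2.$$

### 5.4. Bounds for every size and depth

We complete the proof of Theorem 1. All constants in this subsection are absolute. Put
$$\rho^2=k+n/D,\qquad \beta(t)=\sup_{u\le t}\|\Gamma(u)\|.$$
We must show that $G$ has the order $k\rho^2$.

On $(0,t]$ we have $|z_i|\le\beta(t)$. For $u_0>0$, the function $\omega(u-u_0)+\beta(t)$ is then a supersolution of eq.(8), and $\omega(u+u_0)-\beta(t)$ is a subsolution while it is positive. Letting $u_0\to0$ gives
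$$|s_i(t)-\omega(t)|\le\beta(t).\tag{15}$$

From eq.(6),
$$\dot\Gamma=-\Omega\Gamma+P^{\gamma-1}V^TZ^T(I-UU^T)ZV+U^TZ(I-VV^T)Z^TUP^{\gamma-1}.\tag{16}$$
The first term is a rotation, so $\beta(t)\le\beta(0)+2\|Z\|^2\int_0^t(\omega+\beta)^{\gamma-1}$. While $\omega\ge\rho$, we have $(\omega+\beta)^{\gamma-1}\le\omega^{\gamma-1}(\rho+\beta)/\rho$. Gronwall's inequality, eq.(5) and $D\rho^2\ge n$ now give
$$\rho+\beta(t)\le(\rho+\beta(0))\exp(2\|Z\|^2/n)\qquad\text{if }\omega(t)\ge\rho.\tag{17}$$
The matrix $\Gamma(0)$ is $k\times k$ standard Gaussian, so $\mathbb E\beta(0)^2\le Ck$.

*Upper bound.* Stop when $\omega(t)=\rho$. If $\|Z\|^2\le8n$, eqs.(15) and (17) give $s_i\le e^{16}(\rho+\beta(0))$. Otherwise we use $s_i\le\rho+\|Z\|$, together with $\mathbb E[\|Z\|^2;\|Z\|^2>8n]\le C$ from eq.(3). Hence $G\le\mathbb E|X(t)|^2\le Ck\rho^2$.

*Lower bound.* We show that the network becomes aligned with the noise before it becomes small. Define
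$$T=\operatorname{Tr}\Gamma=\sum_iz_i,\qquad \alpha^2=\frac14|\Gamma-\Gamma^T|^2+\frac1D\sum_ig_i .$$
Both are unchanged by a common rotation of $U$ and $V$, so we may compute them in either of the frames used above.

At $t=0$, the variable $T^2/k+\alpha^2$ is a sum of independent terms
$$\chi^2_1+\chi^2_{k(k-1)/2}+D^{-1}\chi^2_{k(n-2k)}.$$
Its mean is at least $k^2/4+k(n-2k)/D\ge k\rho^2/8$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $k\rho^2/16$ with probability at least $1/12$. This event is independent of the sign of $T(0)$.

By Markov's inequality, there is $K_0$ such that $\|Z\|^2\le K_0n$ and $\beta(0)^2\le K_0k$ both hold with probability at least $47/48$. Thus, with probability at least $1/48$, these two bounds hold, $T(0)\ge0$, and
$$T(0)\ge k\rho/6\qquad\text{or}\qquad\alpha(0)\ge\sqrt k\,\rho/6.\tag{18}$$

We work on this event. By eq.(17), $\beta\le K_1\rho$ while $\omega\ge\rho$, for some $K_1\ge1$. Define $t_0$ by $\omega(t_0)=K\rho$, where $K\ge2K_1$ will be fixed below. For $t\le t_0$, eq.(15) gives
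$$z_i\le\omega/2\le s_i\le2\omega.\tag{19}$$
Eq.(9) with $h=1$, together with eq.(2), then yields
$$\dot T\ge\tfrac18D\omega^{\gamma-1}\alpha^2.\tag{20}$$

Next we bound the speed of $\alpha$. By eq.(2), $|\Omega|\le CD\omega^{\gamma-1}\sqrt k\,\beta$. Hence eq.(16) gives
$$|\dot\Gamma|\le C\sqrt k\,\omega^{\gamma-1}(D\beta^2+\|Z\|^2).$$
The number $(\sum g_i)^{1/2}$ is the norm of the pair $\big((I-UU^T)ZVV^T,\ UU^TZ(I-VV^T)\big)$. By eq.(6), this pair has speed at most $C\sqrt k\,\omega^{\gamma-1}\|Z\|^2$. Therefore $|\dot\alpha|\le K_2\sqrt k\,\rho^2D\omega^{\gamma-1}$ almost everywhere, with $K_2$ independent of $K$. By eq.(5),
$$|\alpha(t)-\alpha(0)|\le K_2\sqrt k\,\rho/K\qquad(t\le t_0).$$

Take $K=\max(2K_1,12K_2)$. In the first case of eq.(18), $T(t_0)\ge T(0)\ge k\rho/6$. In the second case, $\alpha\ge\sqrt k\rho/12$ up to $t_0$, so eqs.(5) and (20) give $T(t_0)\ge k\rho/(1152K)$. In both cases $T(t_0)\ge ck\rho$.

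For $t\le t_0$, eq.(19) gives $\sum_is_i(t)\ge kK\rho/2$. For $t\ge t_0$, Lemma 2 and eq.(19) give $\sum_is_i(t)\ge T(t_0)$. Since $|X|^2\ge(\sum_is_i)^2/k$, we obtain $\inf_t|X(t)|^2\ge ck\rho^2$ with probability at least $1/48$. This proves Theorem 1. ∎

### 5.5. The sharp constant

We prove Theorem 2. Write $\psi=\psi_D$ and $\zeta=\varphi'/(2\varphi)$. The function $\varphi$ is a scaled moment generating function of the semicircle law, which also governs the rank-one flow in [8]. In particular, $\zeta$ increases strictly from $0$ to $2$. Direct differentiation gives
$$\psi'=D\psi(\zeta-\psi),\qquad \psi(\tau)\sim1/(D\tau)\quad(\tau\to0).\tag{21}$$

Since $\varphi\ge1$, the derivative of $\varphi^{D/2}-2D\int_0^\tau\varphi^{D/2}$ is at most $-D(2\varphi-\varphi'/2)$. This is bounded above by a negative constant, because $2\cosh(2\tau x)-x\sinh(2\tau x)\ge2-x$ on $[0,2]$. Hence $\psi<2$ for large $\tau$.

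By eq.(21), $\psi$ therefore decreases until it meets $\zeta$ at a finite point $\tau_*$, and increases afterwards. Put $\psi_*=\psi(\tau_*)=\zeta(\tau_*)\in(0,2)$, so that $\kappa_D=\psi_*^2/4$.

By homogeneity of eq.(4), we may divide $Z$ and $X$ by $\sqrt l$ and rescale time. By rotation invariance, we may then take $Z$ to be the diagonal matrix of its singular values, with $U_0,V_0$ uniformly distributed and independent of each other and of $Z$. As $l\to\infty$, we have $\|Z\|\to2$, and the singular values follow the quarter-circle law $\pi^{-1}\sqrt{4-x^2}\,dx$ on $[0,2]$. With eq.(3) and $k/l\to0$, this gives $G_{ML}/(kl)\to4$.

Let $B$ be a diagonal matrix of bounded norm, independent of the frames. Then, in probability and in operator norm,
$$U_0^TBU_0-\frac{\operatorname{Tr}B}{l}I\to0,\qquad V_0^TBV_0-\frac{\operatorname{Tr}B}lI\to0,\qquad U_0^TBV_0\to0.\tag{22}$$
Indeed, for fixed unit vectors in $\mathbb R^k$, concentration on the sphere bounds the probability of a deviation $\delta$ of the corresponding form by $2e^{-c\delta^2l}$. A union bound over nets of size $e^{Ck}$ suffices because $k=o(l)$.

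Now define
$$\tilde U=\frac{\cosh(\tau Z)U_0+\sinh(\tau Z)V_0}{\sqrt{\varphi(\tau)}},\qquad \tilde V=\frac{\sinh(\tau Z)U_0+\cosh(\tau Z)V_0}{\sqrt{\varphi(\tau)}},\qquad t(\tau)=\int_0^\tau\psi^{1-\gamma}.$$
We have exactly
$$\frac{d\tilde U}{dt}=\psi^{\gamma-1}(Z\tilde V-\zeta\tilde U),\qquad \frac{d\tilde V}{dt}=\psi^{\gamma-1}(Z\tilde U-\zeta\tilde V),\qquad \frac{d\psi}{dt}=D\psi^\gamma(\zeta-\psi),$$
and $\psi/\omega\to1$ as $t\to0$. By eq.(22) and equicontinuity, $\|\tilde U^TZ\tilde V-\zeta I\|\to0$ in probability, uniformly on $[0,\tau_*]$.

Comparing with eq.(6), we see that $(\tilde U,\tilde V,(\psi/\omega)^{-\gamma}I)$ solves eq.(7) with $f_1,f_2$ changed by $o(1)$. The Lipschitz constants in Lemma 1 do not depend on the dimensions. Gronwall's inequality therefore gives, with $t_*=t(\tau_*)$,
$$\sup_{0<t\le t_*}\big(\|P/\psi-I\|+\|\Gamma-\zeta I\|\big)\to0\quad\text{in probability}.$$

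For $t\le t_*$, all the $s_i(t)$ are thus at least $\psi_*-o(1)$. At $t_*$, all the $s_i$ and $z_i$ equal $\psi_*+o(1)$. By Lemma 2, $\sum_is_i(t)\ge k(\psi_*-o(1))$ simultaneously for all $t\ge t_*$.

Consequently, both $\inf_t|X(t)|^2/k$ and $|X(t_*)|^2/k$ tend to $\psi_*^2$ in probability. By eq.(15), they are at most $(\omega(t_*)+\|Z\|)^2$, which is uniformly integrable. Undoing the scaling gives $G/(kl)\to\psi_*^2=4\kappa_D$.

Finally, $\varphi(\tau)=1+2\tau^2+O(\tau^4)$ implies
$$\sqrt D\,\psi_D(w/\sqrt D)\to e^{w^2}\Big/\int_0^we^{u^2}du\qquad(D\to\infty),$$
locally uniformly for $w>0$. Each function on the left first decreases and then increases, and the limit diverges at both $0$ and $\infty$. The minima therefore converge, which proves the last assertion. ∎

## 6. CONCLUSION

Under assumptions (a)–(e) and for large samples, the fraction of the cost of surplus units that survives the best stopping time has the order $k/n+1/D$. For square networks with few surplus units it tends to $\kappa_D$, which is about $0.354$ in the three-layer model of [1]. Overtraining in that model is thus substantial, but exploiting it gains only a constant factor. Within this setting, a gain of larger order requires more layers.

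The results concern continuous-time learning of linear networks from a fixed balanced initial value, with $N\to\infty$ taken before the dimensions grow. They do not cover unbalanced initial values, initial values that shrink with $N$, or nonlinear units.
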